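# Few Users Carry the Rate: The Space-Time Power Allocation Game with Gaussian Fading and a Uniformly Random Decoding Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the space-time power allocation game of Belmega, Lasaulce, Debbah, Jungers and Dumont, in which $K$ selfish users adapt their covariance matrices to a publicly drawn decoding order. We ask how many users actually share the channel under one order. The order is assumed uniform, the receiver has $n_r\le K$ antennas, and the channel matrices are independent and Gaussian, with arbitrary means and correlations. Let $N=n_r\ln(eK/n_r)$. At every Nash equilibrium, a fraction $1-\delta$ of the sum-rate is carried by $O(N\ln^2(2K/\delta))$ users per order on average, whatever the power budgets. If the sum-rate is at least $N$ nats, the bound improves to $O(N\ln^2(2/\delta))$, and a Rayleigh example shows that this order is optimal for fixed $\delta$. With constant powers or a fixed decoding order, the number of users needed can grow like $K^{1-\delta}$. Without fading, the worst-case mean number of users who transmit at all is $n_r^2\ln K$, up to factors logarithmic in $n_r$, for $n_r\ge3$ and $K\ge 2n_r^2$.

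## I. Introduction

This paper deals with a multiple access channel (MAC) in which $K$ mobile stations choose their own power allocation (PA) policies and the base station applies successive interference cancellation (SIC). We adopt the framework of [1], which extends [2]. A public coordination signal, independent of the fading, selects the decoding order. Each user knows only the channel statistics and distributes an average power budget over its antennas and over the possible orders, so as to maximize its own ergodic rate.

The authors of [1] establish the existence and uniqueness of the Nash equilibrium (NE). They also observe numerically a Braess paradox: the sum-rate is higher when users are forbidden to vary their power over time. Among the drawbacks of SIC they list receiver complexity and error propagation. Both depend on the length of the cancellation chain, which is nominally $K$. However, a user with an unfavorable rank may save its power for a better order. This leads to a question that, as far as we know, has not been raised: *how long is the cancellation chain at the equilibrium?*

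Sparsity of the set of transmitters is classical when the transmitters know the channel realization. The sum-capacity is then achieved with one user at a time in the scalar case [3], and with a number of users at most quadratic in $n_r$ in the vector case [4]. The scalar policy is also the NE of a water-filling game [5]. In these works the fading selects the users. That mechanism is absent from the game of [1], where the sum-capacity may require all $K$ users to transmit all the time.

On the technical side, the closest works concern one-pass algorithms. Under a fixed order, the NE of a MAC without fading is the first pass of iterative water-filling [6]. With one transmit antenna and given power prices, this pass is the complex version of the greedy ellipsoid rule, whose approximation factor is analyzed in [7]. Sampling algorithms that keep few rows of a randomly ordered matrix are given in [8]. Those algorithms are designed to be sparse, whereas here the users are free to choose their signals.

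The present paper makes three contributions, all for a uniformly drawn order.

(i) For arbitrary Gaussian fading, a number of users that is polylogarithmic in $K$ and linear in $n_r$ carries almost all the equilibrium sum-rate. We find the exact worst-case order of this number when the sum-rate is at least $n_r\ln(eK/n_r)$.

(ii) Without fading, we bound the number of users who transmit at all. It is logarithmic in $K$, but essentially quadratic in $n_r$.

(iii) For identical single-antenna Rayleigh users, each user spends more power than all those decoded before it together. As a result, the Braess paradox persists as $K\to\infty$.

The model is given in Sec. II. Fading channels are treated in Sec. III and channels without fading in Sec. IV. Sec. V solves the symmetric example, and Sec. VI concludes.

## II. System Model

There are $K\ge2$ users with $n_t$ antennas each. The base station has $n_r\le K$ antennas and receives
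$$\underline y=\sum_{k=1}^K H_k\underline x_k+\underline z,\qquad \underline z\sim\mathcal{CN}(0,I).$$
The matrices $H_k$ are independent, and none is almost surely zero. Each is *Gaussian*, meaning that the real and imaginary parts of its entries are jointly Gaussian with arbitrary mean and covariance. This covers the unitary-independent-unitary (UIU) model of [1], Rician fading, and deterministic channels. Rates are in nats.

The decoding order $\pi$ is uniform over the $K!$ permutations. We count backwards: user $k$ has *position* $t_k=1$ if it is decoded last and $t_k=K$ if it is decoded first. We write $\mathbb E$ for the expectation over the fading, and $\mathbb E_\pi,\mathbb P_\pi$ for expectation and probability over the order.

A strategy of user $k$ is a family of matrices $Q_k^{(\pi)}\succeq0$ with $\mathbb E_\pi\operatorname{Tr}Q_k^{(\pi)}\le P_k$, where $P_k>0$. We omit the superscript $\pi$ and set
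$$X_k=H_kQ_kH_k^H,\qquad T_s=I+\sum_{k:\,t_k\le s}X_k,\qquad g(X|T)=\ln|T+X|-\ln|T|.$$
The rate of user $k$ under the order $\pi$, and the sum-rate, are
$$R_k=\mathbb E\,g(X_k|T_{t_k-1}),\qquad R_{\rm sum}=\mathbb E_\pi\sum_kR_k .$$
The utility of user $k$ is $\mathbb E_\pi R_k$. The game is concave, so an NE exists as in [1].

For $0<\delta<1$, the *effective number of users* $L(\delta)$ is the minimum of $\mathbb E_\pi|\mathcal L^{(\pi)}|$ over all choices of user sets $\mathcal L^{(\pi)}$ such that
$$\mathbb E_\pi\sum_{k\in\mathcal L^{(\pi)}}R_k\ \ge\ (1-\delta)R_{\rm sum}.$$
Switching off the users outside $\mathcal L^{(\pi)}$ can only increase the other rates. Hence $L(\delta)$ decoding stages, on average, then deliver at least $(1-\delta)R_{\rm sum}$.

Throughout, $N=n_r\ln(eK/n_r)$, so that $n_r\le N\le K$. The symbols $C,C_1,C_2$ denote absolute constants, and $C$ may change from line to line.

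## III. Fading Channels

**Theorem 1** *[Few users carry the rate]. At every NE and for every $0<\delta<1$,*
$$L(\delta)\le C\,N\ln^2\frac{2\chi}{\delta},\qquad \chi=\min\Big\{K,\ \max\Big\{1,\frac N{R_{\rm sum}}\Big\}\Big\}.$$
*In particular, $L(\delta)\le CN\ln^2(2/\delta)$ whenever $R_{\rm sum}\ge N$.*

**Theorem 2** *[Tightness]. For all $K\ge n_r$ and all $n_t$, there are UIU Rayleigh channels, budgets and an NE such that $R_{\rm sum}\ge N$ and $L(\delta)\ge(1-\delta)^2N/90$ for every $\delta$.*

The proof of Theorem 1 has three steps. We describe the NE as a sequential procedure, show that users of comparable strength crowd each other out, and then exploit the randomness of the order.

*Sequential form of the Nash equilibrium.* The following lemma is proven in Appendix A.

**Lemma 1.** *At any NE there are prices $\lambda_k>0$ such that, for every order, $Q_k$ maximizes*
$$\mathbb E\,g(H_kQH_k^H|T_{t_k-1})-\lambda_k\operatorname{Tr}Q\qquad\text{over }Q\succeq0. \tag{1}$$
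*The random matrix $T_s$ depends on $\pi$ only through the ordered list of the users in positions $1,\dots,s$. Moreover,*
$$\mathbb E[H_k^HT_{t_k}^{-1}H_k]\preceq\lambda_kI,\qquad \lambda_k\operatorname{Tr}Q_k=\mathbb E\operatorname{Tr}(T_{t_k}^{-1}X_k).\tag{2}$$
*Conversely, for any positive prices, solving (1) successively in positions $1,\dots,K$ gives an NE of the game whose budgets are the average powers spent.*

We may therefore speak as if the users played in turn, by increasing position. For $0\le s<t_k$, define
$$V_k(s)=\max_{Q\succeq0}\big\{\mathbb E\,g(H_kQH_k^H|T_s)-\lambda_k\operatorname{Tr}Q\big\}.$$
This is the *surplus* that user $k$ would obtain by playing right after position $s$. Its actual surplus is $V_k=V_k(t_k-1)$.

Let $x_i$ be the eigenvalues of $X^{1/2}T^{-1}X^{1/2}$. Then $g(X|T)=\sum_i\ln(1+x_i)$, and we set
$$f(X|T)=\sum_i\psi(x_i),\qquad \psi(x)=\ln(1+x)-\frac x{1+x}.$$
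Since $\psi$ is increasing, both $f$ and $g$ are nonincreasing in $T$. In particular, $V_k(s)$ is nonincreasing in $s$. By (2),
$$0\le V_k=R_k-\lambda_k\operatorname{Tr}Q_k=\mathbb Ef(X_k|T_{t_k-1}).\tag{3}$$
Hence $V_k\le R_k$, and $V_k=0$ implies $R_k=0$.

*Users with comparable surpluses.* The Gaussian assumption enters only through the next lemma. Its proof, in Appendix B, adapts Fernique's rotation argument [9].

**Lemma 2.** *There is an absolute constant $A\ge1$ with the following property. Let $H$ be Gaussian, and let $Q\succeq0$ and $T\succ0$ be deterministic. Then each of the variables $F=f(HQH^H|T)$ and $F=g(HQH^H|T)$ satisfies $\mathbb EF^2\le A^2(\mathbb EF)^2$.*

**Lemma 3** *[Crowding]. Fix an order, a position $s$ and $v>0$. Let $\mathcal J$ be the set of users with $t_k>s$ and $\frac23v<V_k\le V_k(s)\le v$. With $b=128A^4n_r$,*
$$|\mathcal J|\le b,\qquad \sum_{k\in\mathcal J}R_k\le3b\,\varphi(v),\qquad\text{where }\varphi(v)=v+\sqrt v.$$

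In words, among the users whose prospective surplus is close to $v$ at some moment, only $O(n_r)$ keep it until their turn. The proof is in Appendix C.

*Effect of the random order.* Assume $K\ge2n_r$, and call a user *central* if $n_r<t_k\le K-n_r$. Let
$$M(v)=\mathbb E_\pi|\{k:V_k>v\}|.$$

**Lemma 4.** *Let $v>0$ and $0<\eta\le1$. The central users with $\frac23v<V_k\le v$ can be divided into regular and exceptional users so that:*

1. *for every order, there are at most $C_1N/\eta$ regular users, and their total rate is at most $C_1N\varphi(v)/\eta$;*
2. *the expected number of exceptional users is at most $\eta M(v)$.*

*Proof.* Put $a(s)=\sum_{t=0}^{s-1}1/(K-t)$. For $i\ge0$, let $s_i$ be the largest integer $s\le K-n_r$ with $a(s)\le(1+\eta)^ia(n_r)$. We call these integers *checkpoints*. Note that $s_0=n_r$.

Since $a(n_r)\ge n_r/K$ and $a(K-n_r)\le K/n_r$, the number of distinct checkpoints is at most
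$$2+\frac{2\ln(K/n_r)}{\ln(1+\eta)}\le\frac{3N}{\eta\, n_r}.$$
For $n_r\le s\le K-n_r$, let $s^+$ be the first checkpoint that is at least $s$. By construction, $a(s^+)\le(1+\eta)a(s)$.

Let $\tau_k$ be the first $s<t_k$ with $V_k(s)\le v$, with $\tau_k=\infty$ if there is none. A user considered in the lemma is declared regular if some checkpoint $s$ satisfies $\tau_k\le s<t_k$. Applying Lemma 3 at each checkpoint proves the first claim.

An exceptional user satisfies $n_r<\tau_k<K-n_r$ and $t_k\le\tau_k^+$. By Lemma 1, the event $\{\tau_k=s\}$ is determined by the first $s$ positions. Given this event, $t_k$ is uniform on $\{s+1,\dots,K\}$, so $t_k\le s^+$ has probability
$$\frac{s^+-s}{K-s}\le a(s^+)-a(s)\le\eta\,a(s).$$
Thus user $k$ is exceptional with probability at most $\eta\,\mathbb E_\pi[a(\tau_k);\tau_k<\infty]$. The same conditioning gives
$$\mathbb P_\pi(V_k>v)=\sum_{s=0}^{K-1}\frac{\mathbb P_\pi(t_k>s,\ V_k(s)>v)}{K-s}\ge\sum_{s=0}^{K-1}\frac{\mathbb P_\pi(s<\tau_k<\infty)}{K-s}=\mathbb E_\pi[a(\tau_k);\tau_k<\infty].$$
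Summing over $k$ proves the second claim. ∎

*Proof of Theorem 1.* If $K<2n_r$, then $L(\delta)\le K\le2N$. Assume therefore $K\ge2n_r$. We first find $v_0>0$ such that
$$M(v_0)\le N,\qquad N\varphi(v_0)\le2A^2\chi^3R_{\rm sum}.\tag{4}$$

If $N/R_{\rm sum}\le K$, take $v_0=R_{\rm sum}/N$. The first inequality follows from $V_k\le R_k$. The second follows from $N\varphi(v_0)=R_{\rm sum}+\sqrt{NR_{\rm sum}}\le 2\chi R_{\rm sum}$.

Otherwise $\chi=K$ and $R_{\rm sum}<1$, and we take $v_0=(AKR_{\rm sum})^2$. The second inequality holds because $N\le K$. For the first, note that each user is in position 1 with probability $1/K$, so its rate there is at most $KR_{\rm sum}$. Also $f\le g^2/2$, since $\psi(x)\le\frac12\ln^2(1+x)$. Lemma 2 and (3) then give $V_k\le V_k(0)\le v_0$, so that $M(v_0)=0$.

Set $v_j=(2/3)^jv_0$ and $M_j=M(v_j)$. Lemma 4 with $\eta=1/(j+1)$ yields
$$M_{j+1}\le\Big(1+\frac1{j+1}\Big)M_j+2n_r+C_1N(j+1).$$
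By induction, $M_j\le C_2N(j+1)^2$ with $C_2=C_1+2$.

Now fix an integer $j_0\ge0$. For each $j\ge j_0$, apply Lemma 4 again, with $v=v_j$ and $\eta_j=(2/3)^{(j-j_0)/4}$. Let $\mathcal L^{(\pi)}$ consist of the non-central users, the users with $V_k>v_{j_0}$, and all the exceptional users thus obtained. Then
$$\mathbb E_\pi|\mathcal L^{(\pi)}|\le2n_r+M_{j_0}+\sum_{j\ge j_0}\eta_jM_j\le CN(j_0+1)^2.$$
Every other user with a positive rate is regular for some $j\ge j_0$. Since $\varphi(v_j)\le(2/3)^{j/2}\varphi(v_0)$, it follows from (4) that the total rate of these users is at most
$$\sum_{j\ge j_0}\frac{C_1N\varphi(v_j)}{\eta_j}\le C\chi^3(2/3)^{j_0/2}R_{\rm sum}.$$
This is at most $\delta R_{\rm sum}$ for some $j_0\le C\ln(2\chi/\delta)$. ∎

*Proof of Theorem 2.* We take $n_t=1$; further transmit antennas can be given zero gain. Divide the users into $n_r$ groups of size $\lfloor K/n_r\rfloor$ or $\lceil K/n_r\rceil$. A user of group $i$ reaches only receive antenna $i$, with a $\mathcal{CN}(0,1)$ coefficient. This is a UIU model in which the groups do not interact.

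Consider a group of size $m$. Number its users $1,\dots,m$, and denote their exponential power gains by $h_k$ and their powers by $x_k$. Choose the prices $\lambda_k=(k/(em))^3$ and use the NE given by the converse part of Lemma 1. Since $\lambda_k<1$, each user transmits in position 1, so the budgets are positive.

By (2), $x_k\le1/\lambda_k$. Also by (2), the scalar signal-plus-noise level $T$ at the group's antenna satisfies
$$\mathbb E[h_j/T]\le\lambda_j\qquad\text{once user $j$ has played}.\tag{5}$$
Take $j=1$ and the final value of $T$. By Jensen's inequality and $\mathbb E\ln h_1>-1$, the sum-rate of the group satisfies
$$\mathbb E\ln T\ge3\ln(em)-1\ge2\ln(em)\ge\ln(eK/n_r).\tag{6}$$
Hence $R_{\rm sum}\ge N$.

Let $j_k$ be the smallest index among the users of the group who play before $k$, with $j_k=m$ if there is none. Hölder's inequality and (5) give
$$\mathbb E\,T^{-1/3}\le\lambda_j^{1/3}\big(\mathbb Eh_j^{-1/2}\big)^{2/3}\le3\lambda_j^{1/3}.$$
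So the level $T$ faced by user $k$ satisfies $\mathbb E\,T^{-1/3}\le3\lambda_{j_k}^{1/3}$. This also holds when $k$ plays first in its group, since then $T=1\le3/e$. Using $1+z\le(1+z^{1/3})^3$, Jensen's inequality and the independence of $h_k$ and $T$, we obtain
$$R_k\le3\ln\big(1+\mathbb E(x_kh_k/T)^{1/3}\big)\le3\ln(1+3j_k/k).$$

The event $j_k>y$ requires $k$ to play before all the other users of index at most $y$. Its probability is therefore at most $2/y$, and
$$\mathbb E_\pi R_k^2\le9\int_0^\infty\frac{2\ln(1+z)}{1+z}\cdot\frac6{kz}\,dz\le\frac{180}k.$$
Here we used $\int_0^\infty\frac{\ln(1+z)}{z(1+z)}dz=\sum_{i\ge1}i^{-2}<1.65$.

Since $\sum_{k\le m}1/k\le\ln(em)$, summing over all groups and using (6) gives $\mathbb E_\pi\sum_kR_k^2\le90R_{\rm sum}$. The Cauchy–Schwarz inequality now yields $(1-\delta)^2R_{\rm sum}^2\le90R_{\rm sum}L(\delta)$, which proves the theorem. ∎

**Remark.** Some assumption on the fading is necessary. Take scalar gains equal to 1 with probability $1/K$ and to 0 otherwise, and a common price $\lambda$. A user whose gain is 1 meets no interference with probability at least $1/e$. By (2), its power $x$ lies between $1/(eK\lambda)-1$ and $1/(K\lambda)$. Its rate lies between $\ln(1+x)/(eK)$ and $\ln(1+x)/K$. For small $\lambda$ all the rates are thus comparable, and $L(\delta)$ is of order $K$.

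## IV. Channels Without Fading

Theorem 1 also applies to deterministic channels. For these, one can further bound the number of users who transmit at all,
$$L_0=\mathbb E_\pi|\{k:Q_k\ne0\}|.$$
Its dependence on $n_r$ is different from that of $L(\delta)$.

**Theorem 3** *[Number of transmitters]. Let the $H_k$ be deterministic and let $r=\min\{n_t,n_r\}$.*

*(i) If $K\ge n_r^2$, every NE satisfies $L_0\le Cn_r^2\ln(2r)\ln(eK/n_r^2)$.*

*(ii) If $n_r\ge3$ and $K\ge2n_r^2$, there is a game with $n_t=1$ and an NE for which*
$$L_0\ge\frac{n_r^2\ln K}{16\ln(2n_r^2)}.$$

Part (i) uses a halving argument of the kind applied by Hanneke [10] to monotone learning rules. It relies on two known facts.

* Suppose that membership in a family of sets with $p$ real parameters is decided by a Boolean combination of $s$ polynomial inequalities of degree at most $d$. Then the family has Vapnik–Chervonenkis (VC) dimension at most $2p\log_2(8eds)$ [11].
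* For a family of VC dimension at most $D$ on a finite probability space, with probability at least $1/2$ a sample of $\lceil CD\rceil$ independent points meets every member of measure at least $1/2$ [12].

*Proof of (i).* Say that $T$ *blocks* user $k$ if $\lambda_kI-H_k^HT^{-1}H_k\succeq0$. Let $\mathcal B_s$ be the set of users not blocked by $T_s$. These sets decrease with $s$. By (2), $\mathcal B_s$ contains no user who has already played. By (1), the user in position $s+1$ transmits only if it belongs to $\mathcal B_s$.

Blocking depends on $H_k$ only through $H_kH_k^H$, so we may assume that $H_k$ has $r$ columns. A Hermitian $r\times r$ matrix is positive semidefinite exactly when the $r$ elementary symmetric functions of its eigenvalues are nonnegative. Here these functions are polynomials of degree at most $3r$ in $(\lambda_k,H_k,T^{-1})$, and $T^{-1}$ has $n_r^2$ real parameters. All the sets $\mathcal B_s$ therefore belong to one family of VC dimension at most $D=2n_r^2\log_2(24er^2)$. Let $q=\lceil CD\rceil\ge n_r^2$ be the sample size in the second fact.

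As long as $|\mathcal B_s|>q$, start a phase at $s$ and end it at the first position $s'$ by which $q$ members of $\mathcal B_s$ have played. At most $q$ users transmit during the phase. Given the past, these $q$ members form a uniform $q$-subset of $\mathcal B_s$, which can be coupled so as to contain $q$ independent uniform samples. The set $\mathcal B_{s'}$ misses all of them. Hence $|\mathcal B_{s'}|<|\mathcal B_s|/2$ with conditional probability at least $1/2$.

If $K>q$, the expected number of phases is thus at most $2\lceil\log_2(K/q)\rceil$. Once $|\mathcal B_s|\le q$, at most $q$ further users transmit. This proves (i). ∎

*Proof of (ii).* By Bertrand's postulate there is a prime $\ell$ with $n_r/2\le\ell\le n_r-1$. Put $d=\ell^2+\ell+1$, so that $n_r^2/4\le d\le n_r^2$. By Singer's theorem [13], there is a set $\mathcal D\subset\mathbb Z_d$ of size $\ell+1$ in which every nonzero residue occurs exactly once as a difference. With $\omega$ a primitive $d$-th root of unity, the $d$ unit vectors
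$$a_y=(\ell+1)^{-1/2}(\omega^{yz})_{z\in\mathcal D},\qquad y\in\mathbb Z_d,$$
satisfy $|a_y^Ha_{y'}|^2=\alpha=\ell/(\ell+1)^2$ for $y\ne y'$ (see [14]). We embed them in $\mathbb C^{n_r}$.

Let $J=\lfloor\ln K/\ln(2d)\rfloor\ge1$ and let $\zeta>0$ be small. For each *level* $i=1,\dots,J$ and each $y$, create $(2d)^{J-i}$ users with channel $a_y$ and price $1/(1+\theta_i)$, where $\theta_i=\zeta^{J+1-i}$. This uses at most $K$ users, and the remaining ones are added as extra copies at level 1.

By (1), a user of level $i$ with channel $a$, facing $T$, transmits the power
$$x=\Big[1+\theta_i-\frac1{a^HT^{-1}a}\Big]^+\le\theta_i.$$
All users transmit in position 1, so Lemma 1 gives an NE with positive budgets. A user is silent if one with the same level and channel has already played.

Fix an order and a level $i$. Consider the first representatives of the different channels at level $i$ that play before any user of a higher level. Write their successive powers as $\theta_iz_1,\theta_iz_2,\dots$ The lower levels contribute $O(\zeta\theta_i)$ to $T$. Expanding $T^{-1}$ around $I$, with $K$ fixed, we obtain
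$$z_l=\Big[1-\alpha\sum_{j<l}z_j+O(\zeta)\Big]^+.$$
By induction, $z_l\to(1-\alpha)^{l-1}>0$ as $\zeta\to0$. There are finitely many orders, so for $\zeta$ small enough all these representatives transmit, in every order.

The levels above $i$ contain at most $(2d)^{J-i}$ users in total. For each pair $(i,y)$, some copy therefore plays before all of them with probability at least $1/2$. Thus $L_0\ge dJ/2$, which implies (ii). ∎

## V. An Explicit Example

Let $n_t=n_r=1$. All the users have the same budget $P$ and independent exponential power gains of mean 1. Below, $h$ denotes a further independent gain with the same law.

*Constant powers.* Suppose that the users cannot vary their power over time, as in the spatial game of [1], [2], or that the order is deterministic. Each user then transmits at power $P$. This achieves the sum-capacity $C_{\rm sum}=\ln(KP)+o(1)$, as $K\to\infty$ with $P$ fixed.

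Any $l$ users carry a total rate of at most $\ln(1+lP)$. By concavity, $\ln(1+L(\delta)P)\ge(1-\delta)C_{\rm sum}$, so $L(\delta)$ is at least of order $K^{1-\delta}$. Theorem 1 thus needs both the random order and the temporal PA.

*Space-time PA.* With a uniform order the picture is very different.

**Proposition 1.** *The symmetric game has an NE, unique by [1], in which the user in position $t$ transmits a power $x_t>0$ that depends only on $t$, and*
$$x_t>x_{t+1}+\dots+x_K\qquad(1\le t<K).$$
*In particular, the $l$ users decoded last spend more than a fraction $1-2^{-l}$ of the total power. Moreover, for fixed $P$,*
$$\liminf_{K\to\infty}\,(C_{\rm sum}-R_{\rm sum})\ge\ln2-\mathbb E\ln(1+h)>0.09.$$

*Proof.* Give all the users the same price $\lambda\in(0,1)$. The powers $x_t$ given by (1) are continuous in $\lambda$. Their sum tends to $\infty$ as $\lambda\to0$ and to $0$ as $\lambda\to1$. We choose $\lambda$ so that this sum is $KP$, which yields an NE by Lemma 1.

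Write $T_t=1+\sum_{s\le t}x_sh_s$. Exponential variables satisfy $\mathbb E[h_t\,\phi(h_t)]=\mathbb E\,\phi(h_t+h)$ for every nonnegative $\phi$. If $x_t>0$, condition (2) therefore reads
$$\lambda=\mathbb E\frac{h_t}{T_t}=\mathbb E\frac1{T_t+x_th}<\mathbb E\frac1{T_t}.$$
The last term is the marginal rate of the next user at zero power, so $x_{t+1}>0$. Since $x_1>0$, all the powers are positive and $\mathbb E[1/T_K]>\lambda$.

Let $y=\sum_{s>t}x_s$. By convexity, $\mathbb E[1/T_K]\le\mathbb E[1/(T_t+yh)]$. If $y\ge x_t$, the right-hand side would be at most $\lambda$, which is a contradiction. Hence $x_t>y$.

In particular, $\beta=x_1/(KP)>1/2$. Jensen's inequality, applied to $h_2,\dots,h_K$, gives
$$R_{\rm sum}\le\mathbb E\ln\big(1+KP(1+\beta(h-1))\big).$$
The right-hand side is concave in $\beta$ and has zero derivative at $\beta=0$. It is thus at most its value at $\beta=1/2$, which is $\ln(KP)-\ln2+\mathbb E\ln(1+h)+o(1)$. Finally, $\mathbb E\ln(1+h)=0.596\ldots$ ∎

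In this example the Braess paradox has a simple cause. Constant powers average the fading over $K$ users, whereas the space-time equilibrium places most of the power on one fading coefficient.

## VI. Conclusions

With Gaussian fading, a uniformly drawn decoding order acts as a scheduler, although it carries no information about the channels. When the sum-rate is at least $n_r\ln(eK/n_r)$, the worst-case number of users needed to carry a fixed fraction of it is of exactly that order. Without fading, the number of users who transmit at all can be larger by a factor close to $n_r$.

Theorem 1 is a scaling law: its constant, inherited from Lemma 2, is very large. We do not know whether the factor $\chi$ can be removed, or whether the dependence on $\delta$ is optimal. The two bounds of Theorem 3 also leave a gap that is polylogarithmic in $n_r$.

## Appendix A: Proof of Lemma 1

Against fixed strategies of the other users, user $k$ solves a concave program with one budget constraint, which is strictly feasible. Hence there is a multiplier $\lambda_k\ge0$ such that its strategy maximizes the Lagrangian. The Lagrangian separates over the orders, which gives (1). The rate is unbounded in $Q$, so $\lambda_k>0$. The relations (2) are the first-order conditions of (1).

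Since $\ln|\cdot|$ is strictly concave, all the maximizers of (1) give the same matrix $H_kQH_k^H$ almost surely. The claim about $T_s$ follows by induction on $s$.

Conversely, (1) has a maximizer for every positive price, because the rate grows logarithmically in $\operatorname{Tr}Q$. A strategy that maximizes the Lagrangian and meets its budget with equality is a best response. ∎

## Appendix B: Proof of Lemma 2

Let $G=T^{-1/2}HQ^{1/2}$. This is a Gaussian matrix, and we denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$. Both variables have the form $F(G)=\sum_iw(\sigma_i(G))$, with $w(x)=\psi(x^2)$ or $w(x)=\ln(1+x^2)$.

In both cases $w$ is increasing and $w(ax)\le a^4w(x)$ for $a\ge1$. For $\psi$ this follows from $\psi'(x)=x/(1+x)^2$. Weyl's inequality gives
$$\sigma_{2i}(G_1+G_2)\le\sigma_{2i-1}(G_1+G_2)\le\sigma_i(G_1)+\sigma_i(G_2),$$
and therefore
$$F(G_1+G_2)\le32\big(F(G_1)+F(G_2)\big).\tag{7}$$
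We may assume $\mathbb EF(G)>0$.

Suppose first that $G$ is centered, and let $G'$ be an independent copy. The matrices $G_\pm=(G'\pm G)/\sqrt2$ are independent of each other and have the law of $G$. Since $G'=\sqrt2G_\pm\mp G$, (7) gives
$$F(G')\le128F(G_\pm)+32F(G).$$
Put $\mu=4\mathbb EF(G)$ and $p_i=\Pr[F(G)>160^i\mu]$, so that $p_0\le1/4$. If $F(G)\le\mu$ and $F(G')>160^{i+1}\mu$, then both $F(G_+)$ and $F(G_-)$ exceed $160^i\mu$. Thus $\frac34p_{i+1}\le p_i^2$, whence $p_i\le3^{-2^i}$ and
$$\mathbb EF(G)^2\le\mu^2\Big(1+\sum_{i\ge0}160^{2i+2}\,3^{-2^i}\Big)\le C(\mathbb EF(G))^2.$$

In general, write $G=\bar G+G_0$ with $\bar G=\mathbb EG$. The matrix $\tilde G=\bar G-G_0$ has the law of $G$, and
$$F(\bar G)\le F(G+\tilde G),\qquad F(G_0)\le F(G-\tilde G).$$
By (7), both $F(\bar G)$ and $\mathbb EF(G_0)$ are at most $64\,\mathbb EF(G)$. The result follows from $F(G)\le32(F(\bar G)+F(G_0))$ and the centered case. ∎

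## Appendix C: Proof of Lemma 3

Let $m=|\mathcal J|\ge1$, $T=T_s$, $X=\sum_{k\in\mathcal J}X_k$ and $\Gamma=\mathbb E\,g(X|T)$. All sums over $k$ below run over $\mathcal J$. The chain rule and the monotonicity of $g$ give
$$\sum_kR_k\le\Gamma.\tag{8}$$

### A. Number of users

Using $Q_k$ as a candidate in the definition of $V_k(s)$, we get
$$\mathbb E\,g(X_k|T)-R_k\le V_k(s)-V_k\le v/3.$$
Together with (8), this gives
$$\sum_k\mathbb E\,g(X_k|T)-\Gamma\le mv/3.\tag{9}$$

We now bound the left-hand side from below. Keep all the $Q_k$ fixed and draw an auxiliary uniform ordering of $\mathcal J$, independent of the fading. Expectations now include this ordering. Let $Z_k$ be the sum of the $X_j$ that precede $k$ in it. By the chain rule, the left-hand side of (9) equals
$$\sum_k\mathbb E\big[g(X_k|T)-g(X_k|T+Z_k)\big],$$
and each bracket is nonnegative.

Let $x_i$ be the eigenvalues of $T^{-1}X_k$. On the event $\mathcal E_k=\{X_k\preceq Z_k\}$, the bracket is at least
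$$g(X_k|T)-g(X_k|T+X_k)=\sum_i\Big[\ln(1+x_i)-\ln\Big(1+\frac{x_i}{1+x_i}\Big)\Big]\ge f(X_k|T).$$

Let $q_k=\Pr[\mathcal E_k^c]$. The pair $(X_k,Z_k)$ is independent of $T$. Conditioning on $T$, and applying the Cauchy–Schwarz inequality and Lemma 2, we obtain
$$\mathbb E\big[f(X_k|T)\mathbf 1_{\mathcal E_k^c}\big]\le A\sqrt{q_k}\;\mathbb Ef(X_k|T).$$
Moreover, $\mathbb Ef(X_k|T)\ge V_k>2v/3$ by (3) and monotonicity. The expectation of the $k$-th bracket is therefore at least $\frac23v\,[1-A\sqrt{q_k}]^+$. Comparison with (9) yields
$$A\sum_k\sqrt{q_k}\ge m/2.\tag{10}$$

It remains to show that the $q_k$ are small on average. We use the exchangeability argument for leverage scores, as in [15]. Condition on the fading and on the set of the first $i$ users of the auxiliary ordering. Let $Y$ be the sum of their matrices $X_j$, and let $Y^\dagger$ be its pseudo-inverse. The $i$ nonnegative numbers $\operatorname{Tr}(Y^\dagger X_j)$ sum to at most $n_r$, and the $i$-th user $k$ is uniform among these $i$ users.

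If $\operatorname{Tr}(Y^\dagger X_k)\le1/2$, then $X_k\preceq Y/2$, that is, $X_k\preceq Z_k$. By Markov's inequality, this fails with probability at most $\min\{1,2n_r/i\}\le\sqrt{2n_r/i}$. Summing over $i\le m$ gives $\sum_kq_k\le2\sqrt{2n_rm}$, and so
$$\sum_k\sqrt{q_k}\le m\,(8n_r/m)^{1/4}.$$
Together with (10), this proves $m\le128A^4n_r=b$.

### B. Total rate

We now use $Q_k/2$ as a candidate in the definition of $V_k(s)$. We have $\lambda_k\operatorname{Tr}Q_k\le R_k$ by (3), and $g(\cdot|T)$ is subadditive by the chain rule and monotonicity. With (8), this gives
$$mv\ge\sum_k\Big(\mathbb E\,g(\tfrac12X_k|T)-\tfrac12R_k\Big)\ge\mathbb E\big[g(\tfrac12X|T)-\tfrac12g(X|T)\big].$$
Write the eigenvalues of $I+T^{-1}X$ as $e^{y_i}$, so that $\Gamma=\mathbb E\sum_iy_i$. The last expectation equals $\mathbb E\sum_i\ln\cosh(y_i/2)$. By convexity, it is at least $n_r\ln\cosh(\Gamma/(2n_r))$.

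Since $\operatorname{arccosh}(e^z)\le z+\sqrt{2z}$, we conclude that
$$\sum_kR_k\le\Gamma\le2mv+2\sqrt{2n_rmv}\le3b\,\varphi(v).\qquad∎$$

## References

[1] E. V. Belmega, S. Lasaulce, M. Debbah, M. Jungers, and J. Dumont, "Power allocation games in wireless networks of multi-antenna terminals," arXiv:1011.4598, 2010.

[2] E. V. Belmega, S. Lasaulce, and M. Debbah, "Power allocation games for MIMO multiple access channels with coordination," *IEEE Trans. Wireless Commun.*, vol. 8, 2009; arXiv:0902.2559.

[3] R. Knopp and P. A. Humblet, "Information capacity and power control in single-cell multiuser communications," *Proc. IEEE ICC*, 1995.

[4] W. Yu and W. Rhee, "Degrees of freedom in wireless multiuser spatial multiplex systems with multiple antennas," *IEEE Trans. Commun.*, vol. 54, 2006.

[5] L. Lai and H. El Gamal, "The water-filling game in fading multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

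[6] W. Yu, W. Rhee, S. Boyd, and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[7] Y. Makarychev, N. S. Manoj, and M. Ovsiankin, "Streaming algorithms for ellipsoidal approximation of convex polytopes," *Proc. COLT*, 2022; arXiv:2206.07250.

[8] M. Gohda and N. Kakimura, "Online spectral approximation in random order streams," arXiv:1911.08800, 2019.

[9] X. Fernique, "Intégrabilité des vecteurs gaussiens," *C. R. Acad. Sci. Paris*, vol. 270, 1970.

[10] S. Hanneke, "Refined error bounds for several learning algorithms," *J. Mach. Learn. Res.*, vol. 17, 2016.

[11] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[12] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

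[13] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, 1938.

[14] P. Xia, S. Zhou, and G. B. Giannakis, "Achieving the Welch bound with difference sets," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *Proc. ITCS*, 2015.
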